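# A Short Convergence Proof for Parallel Block Coordinate Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short convergence proof for Calafiore's parallel block coordinate minimization method, applied to a convex function with a differentiable term and a separable term. The proof rests on one inequality, which compares moving all the blocks together with moving each block alone. A first-order expansion in this inequality shows that every limit point of the iterates is optimal. A second-order expansion, at the minimizer only, gives the linear rate. No directional derivatives, subgradients or Lipschitz constants are needed. We also show that the original statement, that the iterates converge to a minimum point, is false if read literally. The iterates may oscillate and, when they have no limit point, the objective values may stay away from the minimum.

**Keywords:** Block coordinate minimization, Parallel methods, Nondifferentiable minimization, Linear convergence, Counterexamples.

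## 1 Introduction

Block coordinate minimization replaces a problem in many variables by smaller problems, each with a single free block. In its parallel, or Jacobi, form, all $n$ block problems are solved from the same point $x(k)$:

$$\xi_i(k)\in\arg\min_{x_i} f(x_1(k),\ldots,x_{i-1}(k),x_i,x_{i+1}(k),\ldots,x_n(k)). \tag{1}$$

Moving directly to $\xi(k)$ may increase $f$. Calafiore [2] therefore averages the $n$ block moves, and takes a longer step when a backtracking test allows it. His main result (Proposition 3 of [2], with Proposition 2 as its fixed-step version) concerns a convex, differentiable plus separable $f$ that attains its minimum. It asserts that the iterates converge to a minimum point. A second result (Proposition 4 of [2]) gives a linear rate for twice differentiable, strongly convex $f$.

The first assertion cannot be proved as worded, because it is false. The argument in [2] shows that the decrease available in each block tends to zero, and concludes without justification that the iterates have a limit. What is true under the same hypotheses is that *every limit point is a minimum point*, and this is the form we prove. It yields convergence to the optimal set when that set is bounded, and the literal assertion when the minimizer is unique. Two counterexamples show that neither proviso can be dropped.

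Earlier proofs of such results are of two kinds. The first shows that a limit point is optimal in each block separately. It then converts this into inequalities for one-sided directional derivatives, proves that these derivatives add over the blocks, and applies a first-order optimality criterion. This is the route of Tseng [12] and of [2]. Its shortest complete form known to us is the analysis of maximum block improvement, see [3] and Theorem 3 of [9], combined with Lemma 3.1 of [12]. A rate then requires a separate argument.

The second kind majorizes the objective by a linearized model and evaluates the model on the segment leading to a minimizer, as in [6, 10]. The closest work here is Park's theory of additive Schwarz methods [7, 8], see also [5], which covers averaged steps and a similar backtracking test. It gives explicit rates, but assumes coercivity and a uniform power bound on the linearization error.

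In this paper we use neither block-wise optimality conditions nor a linearized model. We retain the Jensen step of [2], the passage to the limit of [3, 9], and the test segment of [6, 10]. We also use the fact that increments of a separable function add over the blocks, which is the equality case of condition (4.4) in [7]. The simplification comes from measuring the failure of this additivity for the *whole* objective. A linear function is separable too, so the gradient term and the nonsmooth term cancel for the same reason. Only a Taylor remainder is left, and both results follow by estimating it at a single point.

Section 2 proves the basic inequality. Sections 3 and 4 derive from it convergence and the linear rate, and Section 5 specializes these to regression problems. The counterexamples are in Section 6, and Section 7 concludes.

## 2 Setup and preliminaries

Write $x=(x_1,\ldots,x_n)\in\mathbb R^N$ with $x_i\in\mathbb R^{n_i}$. Let $E_ih_i$ be the vector with $h_i$ in block $i$ and zeros elsewhere, so that $h=\sum_iE_ih_i$. Norms are Euclidean.

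The function $f$ is convex, finite on an open convex set $\operatorname{dom}f$, and $+\infty$ elsewhere. Such a function is continuous on $\operatorname{dom}f$ [11, Theorem 10.1]. It is called *closed* if its sublevel sets are closed, which is automatic when $\operatorname{dom}f=\mathbb R^N$.

### 2.1 Structure of the objective

Our hypothesis is that of [2].

**Assumption 1** *On $\operatorname{dom}f$ we have*

$$f(x)=\psi(x)+\sum_{i=1}^n\varphi_i(x_i), \tag{2}$$

*with $\psi$ convex and differentiable and each $\varphi_i$ convex. The set $X^*$ of minimum points of $f$ is nonempty.*

Let $f^*$ be the minimum value, and let $x^*$ be any point of $X^*$. The gain available in block $i$ and the total gain are

$$\Delta_i(x)\doteq f(x)-\inf_{h_i}f(x+E_ih_i)\ge0,\qquad \Delta(x)\doteq\sum_i\Delta_i(x). \tag{3}$$

### 2.2 The basic inequality

For a function $g$ that is finite at the points involved, define its *coupling* by

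$$C_g(x,h)\doteq\sum_i\big[g(x+E_ih_i)-g(x)\big]-\big[g(x+h)-g(x)\big]. \tag{4}$$

This expression is linear in $g$. It vanishes when $g$ is a sum of functions of single blocks, and in particular when $g$ is affine. We may therefore discard from $f$ both $\sum_i\varphi_i$ and the first-order Taylor polynomial of $\psi$ at $x$. For fixed $x\in\operatorname{dom}f$, this gives

$$C_f(x,h)=C_\psi(x,h)=o(\|h\|)\qquad\text{as }h\to0. \tag{5}$$

**Proposition 1** *Let Assumption 1 hold. Let $x\in\operatorname{dom}f$, $t\in[0,1]$ and $h=t(x^*-x)$, with all the points $x+E_ih_i$ in $\operatorname{dom}f$. Then*

$$t\,\big(f(x)-f^*\big)\le\Delta(x)+C_f(x,h). \tag{6}$$

**Proof.** By convexity, (4) and (3), in this order,

$$
\begin{aligned}
t\,\big(f(x)-f^*\big)&\le f(x)-f(x+h)\\
&=\sum_i\big[f(x)-f(x+E_ih_i)\big]+C_f(x,h)\le\Delta(x)+C_f(x,h).\qquad\square
\end{aligned}
$$

## 3 Parallel block coordinate minimization

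### 3.1 The method

Start from any $x(0)\in\operatorname{dom}f$. As in [2], the minima in (1) are assumed to be attained, and any minimizers may be chosen.

The method uses weights $\theta_i(k)\ge0$ with $\sum_i\theta_i(k)=1$. Condition (9) of [2] asks that a block with positive gain have positive weight, also in the limit $k\to\infty$. We need only the limiting part, which we state precisely as follows:

$$\text{along any subsequence,}\qquad\theta_i(k)\to0\ \Longrightarrow\ \Delta_i(x(k))\to0. \tag{7}$$

Both choices proposed in [2], $\theta_i=1/n$ and $\theta_i=(1+\Delta_i)/(n+\Delta)$, stay bounded away from zero along the iterates, and so satisfy (7).

The update is

$$x(k+1)=x(k)+s_kw(k),\qquad w(k)\doteq n\sum_i\theta_i(k)E_i\big(\xi_i(k)-x_i(k)\big). \tag{8}$$

The *averaged* method takes $s_k=1/n$. The *backtracking* method fixes $\beta\in(0,1)$ and takes the first $s\in\{1,\beta,\beta^2,\ldots\}$ such that $s\ge1/n$ and

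$$f(x(k)+sw(k))\le f(x(k))-ns\sum_i\theta_i(k)\Delta_i(x(k)). \tag{9}$$

If there is no such $s$, it takes $s_k=1/n$. Both methods satisfy

$$f(x(k+1))\le f(x(k))-\sum_i\theta_i(k)\Delta_i(x(k)). \tag{10}$$

For $s_k>1/n$ this follows from (9). For $s_k=1/n$ it is Jensen's inequality: $x(k+1)$ is then the weighted average of the points $x(k)+E_i(\xi_i(k)-x_i(k))$, at which $f$ equals $f(x(k))-\Delta_i(x(k))$.

### 3.2 Convergence

The following is the corrected form of Propositions 2 and 3 of [2].

**Proposition 2** *Let Assumption 1 and (7) hold. For either method, $\Delta(x(k))\to0$, and every limit point $z\in\operatorname{dom}f$ of the iterates is a minimum point of $f$. If such a limit point exists, then $f(x(k))\to f^*$.*

**Proof.** By (10), the values $f(x(k))$ decrease to a finite limit, and $\theta_i(k)\Delta_i(x(k))\to0$. A subsequence with $\Delta_i(x(k))\ge\varepsilon>0$ would have $\theta_i(k)\to0$, contrary to (7). Hence $\Delta(x(k))\to0$.

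Let $x(k)\to z$ along a subsequence. Fix $t>0$ so small that the points $z+tE_i(x_i^*-z_i)$ lie in the open set $\operatorname{dom}f$. Writing (6) at $x=x(k)$ and passing to the limit by continuity, we get

$$t\,\big(f(z)-f^*\big)\le C_f\big(z,t(x^*-z)\big).$$

By (5), the right side is $o(t)$ as $t\to0$. Therefore $f^*=f(z)=\lim_kf(x(k))$. $\square$

**Corollary 1** *If in addition $f$ is closed and $X^*$ is bounded, then $f(x(k))\to f^*$ and $\operatorname{dist}(x(k),X^*)\to0$. In particular, if $X^*$ is a single point, the iterates converge to it.*

**Proof.** If one nonempty sublevel set of a closed convex function is bounded, then all are [11, Corollary 8.7.1]. The iterates thus lie in the compact set $\{x:f(x)\le f(x(0))\}\subseteq\operatorname{dom}f$. Every subsequence has a limit point there, which belongs to $X^*$ by Proposition 2. $\square$

## 4 Rate of convergence

The rate follows from the same inequality (6), with one more term in the Taylor expansion.

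**Assumption 2** *The function $f$ is closed and satisfies Assumption 1, $\psi$ is twice differentiable at $x^*$, and for some $m>0$,*

$$f(x)-f^*\ge\frac m2\|x-x^*\|^2\qquad\text{for all }x. \tag{11}$$

A closed, twice differentiable, strongly convex $f$ satisfies this assumption with $\psi=f$. The next result therefore contains Proposition 4 of [2]. Closedness is implicit there, since the initial sublevel set is taken to be compact.

**Proposition 3** *Let Assumption 2 hold, and let $\theta_i(k)\ge\theta>0$ for all $i,k$. For the iterates of either method there is a constant $c\in(0,1)$ such that*

$$f(x(k))-f^*\le c^k\big(f(x(0))-f^*\big),\qquad k=1,2,\ldots$$

**Proof.** Put $d(x)\doteq f(x)-f^*$. Let $q$ be the second-order Taylor polynomial of $\psi$ at $x^*$, and let $H_{ij}$ be the blocks of its Hessian. Only the mixed terms of $q$ contribute to (4), so for some $L>0$,

$$C_q(x,h)=-\sum_{i<j}h_i^\top H_{ij}h_j\le\frac L2\|h\|^2. \tag{12}$$

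Fix $t\in(0,1]$ with $Lt/m<1/2$, and let $h=t(x^*-x)$. All the points in (4) are within distance $\|x-x^*\|$ of $x^*$. For $x$ close enough to $x^*$, Taylor's formula and (11) therefore give

$$C_f(x,h)=C_\psi(x,h)\le\Big(\frac{Lt^2}{2}+o(1)\Big)\|x-x^*\|^2\le\frac t2\,d(x).$$

By (6), $\Delta(x)\ge\frac t2d(x)$ for such $x$. Corollary 1 gives $x(k)\to x^*$, so by (10) there is $K$ such that

$$d(x(k+1))\le\Big(1-\frac{\theta t}2\Big)d(x(k)),\qquad k\ge K.$$

It remains to treat $k<K$. If $\Delta(x)=0$, then (5) and (6), with $t\to0$, give $d(x)=0$. By (10), the ratio $d(x(k+1))/d(x(k))$ is thus below one whenever $d(x(k))>0$. Once $d(x(k))=0$, it stays zero. Take $c$ to be the largest of these finitely many ratios and $1-\theta t/2$. $\square$

The proof in [2] uses an upper bound on the Hessian over a sublevel set. Twice differentiability alone does not provide one. For example, on $\mathbb R$, let $f''$ be $1$ plus triangular spikes of height $j$ and width $4^{-j}$ centered at $2^{-j}$, $j\ge1$. The proof above covers such functions as well.

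When global bounds $mI\preceq\nabla^2f\preceq MI$ are available, our argument also gives the explicit constant of [2]. In that case $C_f(x,h)\le\frac{M-m}2\|h\|^2$, while strong convexity adds $\frac m2t(1-t)\|x-x^*\|^2$ to the left side of (6). For $t=m/M$ these two terms cancel. Hence $\Delta(x)\ge\frac mM d(x)$, and uniform weights give $c=1-\frac m{nM}$.

## 5 Application to group regularized regression

Consider the objective

$$f(x)=\frac12\Big\|y-\sum_iA_ix_i\Big\|^2+\sum_i\big(\lambda_1\|x_i\|^2+\lambda_2\|x_i\|\big),\qquad\lambda_1,\lambda_2\ge0.$$

Its coupling is $C_f(x,h)=-\sum_{i<j}(A_ih_i)^\top(A_jh_j)$, which does not involve the penalties.

For the group Lasso ($\lambda_1=0$, $\lambda_2>0$), the set $X^*$ is nonempty and bounded, so Corollary 1 applies. For group Ridge regression and the group Elastic Net ($\lambda_1>0$), Assumption 2 holds. With uniform weights, the iterates then converge to the unique minimizer and the values converge linearly. The Elastic Net case is outside the rate result of [2], although linear rates for such composite problems are known [5, 7, 8].

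## 6 Counterexamples to the literal statement

Both examples satisfy Assumption 1 with $\operatorname{dom}f=\mathbb R^3$. They have two blocks, $x_1=(a,u)$ and $x_2=b$, and use uniform weights, so that $w(k)=\xi(k)-x(k)$.

### 6.1 Bounded iterates that do not converge

Bolte and Pauwels [1] showed that serial block minimization may have nonconvergent iterates, even for smooth convex functions. For the parallel method, the nonsmooth term in (2) allows an elementary example. Let

$$p(a,u)\doteq\max\Big\{0,\ \sup_{j=0,1,\ldots}\Big[\frac{4^{-j}}8\,|u-(-1)^j|-(a-2^{-j})^2\Big]\Big\},$$

and take

$$\psi=(a-b)^2+b^2,\qquad\varphi_1=a^2+p(a,u),\qquad\varphi_2=0.$$

The function $\varphi_1$ is finite. It is also a supremum of convex functions, because $a^2-(a-2^{-j})^2$ is affine. We have $f\ge0=f(0)$. The sublevel sets are bounded, since the quadratic terms control $a$ and $b$, and the term $j=0$ then controls $u$.

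For each integer $k\ge0$,

$$p(2^{-k},u)=0\quad\Longleftrightarrow\quad u=(-1)^k. \tag{13}$$

Indeed, the term $j=k$ is positive unless $u=(-1)^k$. For this value of $u$, the other terms are nonpositive, because $|2^{-k}-2^{-j}|\ge2^{-j-1}$ and $|u-(-1)^j|\le2$.

Suppose that $x(k)=(2^{-k},(-1)^k,2^{-k})$. The quadratic part of $f$ is minimized over $a$ at $b/2$, and over $b$ at $a/2$. By (13), both block problems have unique solutions, and

$$\xi(k)=\big(2^{-k-1},(-1)^{k+1},2^{-k-1}\big).$$

Moreover,

$$f(x(k))=2\cdot4^{-k},\qquad\Delta(x(k))=4^{-k},\qquad f(\xi(k))=\tfrac12\,4^{-k}.$$

The test (9) accepts $s=1$, so $x(k+1)=\xi(k)$. Started at $(1,1,1)$, the backtracking method thus has the two limit points $(0,\pm1,0)$. This contradicts the literal statement of Proposition 3 of [2]. Since the block minimizers are unique, no tie-breaking rule can repair it.

### 6.2 Values that do not converge to the minimum

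Coordinate methods are known to stall at nonseparable kinks [13], such as that of $\max\{a,b\}$. We smooth this kink with Huber's function [4], and let the variable $u$ control the amount of smoothing. For $\varepsilon>0$, put

$$\eta(v,\varepsilon)\doteq\min_{r\ge\varepsilon}\frac12\Big(\frac{v^2}r+r\Big)=\begin{cases}|v|,&|v|\ge\varepsilon,\\[2pt] \dfrac{v^2+\varepsilon^2}{2\varepsilon},&|v|\le\varepsilon.\end{cases}$$

The first expression shows that $\eta$ is jointly convex and nondecreasing in $\varepsilon$. The second shows that it is continuously differentiable. With $[\,\cdot\,]_+$ denoting the positive part, the function

$$f(a,u,b)\doteq\big[1+a+b+\eta(a-b,e^{-u})\big]_+^2$$

is therefore convex and continuously differentiable. It attains $f^*=0$ at $(-1,0,-1)$. Also,

$$f(a,u,b)\ge\big[1+2\max\{a,b\}\big]_+^2,\qquad\text{with equality if }|a-b|\ge e^{-u}. \tag{14}$$

Consequently, for fixed $b$, any $(a,u)$ with $a\le b-e^{-u}$ solves the first block problem. For fixed $(a,u)$, any $b\le a-e^{-u}$ solves the second.

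Suppose that $x(k)=(\tau,u,\tau)$ with $e^{-u}\le\tau/2$, as holds for $x(0)=(2,0,2)$. Then $\xi(k)=(\tau/2,u+2,\tau/2)$ is an admissible choice. Any step $s_k\in[1/2,1]$ leads to a point $(\tau',u',\tau')$ with $\tau'\ge\tau/2$ and $u'\ge u+1$, so again $e^{-u'}\le\tau'/2$.

By induction and (14), both methods give $f(x(k))>1$ for all $k$, although $f^*=0$. Here $u\to\infty$, so the iterates have no limit point, in agreement with Proposition 2.

## 7 Conclusions

The analysis of parallel block coordinate minimization reduces to Jensen's inequality and inequality (6). Because the coupling (4) ignores separable and affine terms, differentiability at a limit point proves that the point is optimal. Under quadratic growth, twice differentiability at the minimizer then gives a linear rate. Under Assumption 1 alone, neither convergence of the iterates nor convergence of the values to the minimum is guaranteed, so the convergence theorem of [2] should be read as Proposition 2 above.
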